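\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Proving the parallel trends g-formula with a single telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean outcome of a population under a sustained treatment plan can be identified despite some unmeasured confounding, provided counterfactual trends are parallel. The identifying expression is the parallel trends g-formula of Renson, Hudgens, Keil, Zivich and Aiello. Its existing direct proofs have two nested layers: they split the mean into one-period changes, and then identify each change by an induction over the treatment history. We give a proof with one layer. Three equalities show that each term of the formula is the decrease in the expected counterfactual change still to come, so the formula telescopes. The proof adds no assumptions and quotes no identification theorem. At horizon $t$ it needs $t$ conditional mean restrictions in place of $t(t+1)/2$, and none of the $t$ can be omitted. The same calculation covers violations of parallel trends and dynamic regimes.
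\end{abstract}

\section{Introduction}

Studies of drugs and public policies often ask what the average outcome would have been had everyone kept to a given treatment plan. When the measured covariates control confounding at every time, the answer is given by the g-formula \citep{Robins1986}. \citet{Renson2023} showed that, if all units start on the plan, it is enough for the covariates to control confounding of outcome \emph{trends}. Their main result, Lemma 1, identifies the intervention-specific mean by a \emph{parallel trends g-formula}.

Existing derivations take one of two routes. \citet[Appendix A]{Renson2023} write the target as a telescoping sum of one-period changes, and identify each change by an induction that starts again from baseline. \citet[Section 2.3]{Illenberger2024} give the shortest presentation we know of, a chain of seven equalities in which an ellipsis stands for that induction. Applying the ordinary g-formula theorem to each change is the same route, with the induction moved into a citation. The second route, taken by \citet{Shahn2022} and \citet{Dukes2026}, first identifies structural nested mean models. It involves a blip function for each pair of treatment and outcome times, and recovers the mean from an identity of \citet{Robins1994}. Both routes work through a triangular array of intermediate quantities.

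In contrast, the proof given here follows one sequence of numbers, the expected counterfactual change from the current time to the final time. The terms of the formula are the successive differences of this sequence. One telescoping sum therefore does the work of both the telescoping sum and the inner induction of the earlier direct proofs. The underlying devices are borrowed. Adding one-period parallel trends conditions to obtain ``long differences'' is standard in difference-in-differences \citep{Callaway2021}. The remaining change is a value function in the sense of \citet{Bellman1957}, and telescoping a value function along a target policy is familiar from reinforcement learning \citep{Kakade2002}. Backward recursions for the ordinary g-formula are also well established \citep{Bang2005,Dawid2010}. The contribution is to use these devices to remove a layer from the proof.

Section \ref{sec:prelim} sets out notation and an example. Section \ref{sec:id} states the result and explains the argument, which is written out in Appendix \ref{app:proof}. Section \ref{sec:ext} treats violations of parallel trends and dynamic regimes, and Section \ref{sec:disc} compares the proofs.

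\section{Preliminaries}\label{sec:prelim}

\subsection{Data}

At each time $k=0,\dots,\tau$, a unit has covariates $W_k$, a discrete treatment $A_k$, and an outcome $Y_k$, in that order. Covariates and treatments may be vectors, and the covariates may be discrete or continuous and affected by earlier treatment. Overbars indicate histories, as in $\overline W_k=(W_0,\dots,W_k)$. For a fixed plan $\overline a^*$, write
\[
Y_k^*=Y_k(\overline a^*),\qquad \mu_k=\E(Y_k^*),\qquad C_k=\{\overline A_k=\overline a_k^*\}
\]
for the potential outcome, its mean, and the event of adherence through time $k$. Thus $C_0\supseteq C_1\supseteq\dots\supseteq C_\tau$. The design is one of \emph{staggered discontinuation} if $\Pr(C_0)=1$.

We abbreviate $\E(X\mid\overline W_k=\overline w_k,C_m)$ to $\E(X\mid\overline w_k,C_m)$. Let $G_k$ be the distribution of covariate histories that appears in the g-formula,
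\[
dG_k(\overline w_k)=dF(w_0)\prod_{m=1}^k dF(w_m\mid\overline w_{m-1},C_{m-1}),
\]
where each $F$ is a marginal or conditional distribution of the observed covariates. As in the earlier work, potential outcomes are taken to be integrable, and the integrals defining a statistical parameter are taken to be finite.

\subsection{Motivating example}\label{sec:example}

Let $\tau=2$ and $\overline a^*=\overline 0$, with no covariates. Let $U$ be a Bernoulli$(1/2)$ variable marking units that have a passing shock at time 1 and leave the plan. Suppose treatment has no effect, and
\[
(A_0,A_1,A_2)=(0,U,U),\qquad (Y_0,Y_1,Y_2)=(Y_0^*,Y_1^*,Y_2^*)=(0,U,0).
\]
The population mean changes by $1/2$ and then by $-1/2$, whereas the mean among adherent units changes by $0$ both times. Adding the adherent units' changes to the baseline mean gives the correct value $\mu_2=0$, although both changes are wrong. This suggests looking for a proof that never identifies the one-period changes at all.

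\section{Identification}\label{sec:id}

The assumptions are those of \citet{Renson2023}, in the present notation.

\begin{assumption}\label{asn:sutva}
(Stable unit treatment value assumption): $Y_k=Y_k^*$ on $C_k$, for $0\le k\le\tau$.
\end{assumption}

That is, a unit's potential outcomes are observed for as long as it stays on the plan. As in the original formulation, this incorporates the absence of interference and anticipation.

\begin{assumption}\label{asn:pos}
(Positivity): $\Pr(C_k\mid\overline W_k,C_{k-1})>0$ almost surely on $C_{k-1}$, for $1\le k\le\tau$.
\end{assumption}

This is the original condition stated without reference to densities. The probabilities need not be bounded away from zero.

\begin{assumption}\label{asn:pt}
(Parallel trends): For $1\le k\le j\le\tau$,
\[
\E(Y_j^*-Y_{j-1}^*\mid\overline W_k,C_{k-1})=\E(Y_j^*-Y_{j-1}^*\mid\overline W_k,C_k).
\]
\end{assumption}

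In words, given covariate history, the units that stay on the plan at time $k$ have the same expected current and future counterfactual changes as all the units that were on it just before. Fixing a horizon $t$ and adding over $j=k,\dots,t$ gives
\begin{equation}\label{eq:long}
\E(Y_t^*-Y_{k-1}^*\mid\overline W_k,C_{k-1})=\E(Y_t^*-Y_{k-1}^*\mid\overline W_k,C_k),\qquad k=1,\dots,t.
\end{equation}
Assumption \ref{asn:pt} will be used only through (\ref{eq:long}).

\begin{lemma}\label{lem:main}
(Parallel trends g-formula; \citealp{Renson2023}) For $0\le t\le\tau$, let
\[
\psi_t=\E(Y_0)+\sum_{k=1}^t\theta_k,\qquad\text{where}\quad
\theta_k=\int\E(Y_k-Y_{k-1}\mid\overline w_k,C_k)\,dG_k(\overline w_k).
\]
If $\Pr(C_0)=1$ and Assumptions \ref{asn:sutva}--\ref{asn:pt} are satisfied, then $\mu_t=\psi_t$.
\end{lemma}

Appendix \ref{app:proof} contains the proof. The idea is to follow the change still to come after time $k$,
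\begin{equation}\label{eq:R}
R_k=\int\E(Y_t^*-Y_k^*\mid\overline w_k,C_k)\,dG_k(\overline w_k),\qquad k=0,\dots,t.
\end{equation}
At baseline all of the change lies ahead, so $R_0=\mu_t-\E(Y_0)$. At the horizon none does, so $R_t=0$. Now picture a cohort in which each unit that leaves the plan is replaced by an adherent unit with the same covariate history. Three things happen between times $k-1$ and $k$. First, $W_k$ is recorded, which leaves an average unchanged. Second, the leavers are replaced, which by (\ref{eq:long}) leaves the expected remaining change unchanged. Third, one period of change is observed, and its mean $\theta_k$ is deducted from what remains. Hence
\[
\theta_k=R_{k-1}-R_k,
\]
and the sum defining $\psi_t$ telescopes.

\section{Extensions}\label{sec:ext}

\subsection{Violations of parallel trends}\label{sec:viol}

Keep the design and Assumptions \ref{asn:sutva} and \ref{asn:pos}, but drop Assumption \ref{asn:pt}. Let $b_k(\overline w_k)$ be the left side of (\ref{eq:long}) minus the right side, and suppose it is $G_k$-integrable. Only step (\ref{eq:step2}) of the proof is affected. The identity becomes $\theta_k+\int b_k\,dG_k=R_{k-1}-R_k$, and summing gives
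\[
\mu_t=\psi_t+\sum_{k=1}^t\int b_k\,dG_k.
\]
If $\Delta(\overline w_k,j)$ is the left side of Assumption \ref{asn:pt} minus the right side, then $b_k(\overline w_k)=\sum_{j=k}^t\Delta(\overline w_k,j)$. Since $G_k$ is a marginal of $G_j$ for $k\le j$, this recovers the sensitivity formula of \citet[Section 7.1]{Renson2023}.

None of the $t$ restrictions in (\ref{eq:long}) can be omitted. To see this, fix $j\in\{1,\dots,t\}$, take $\overline a^*=\overline 0$ with no covariates, and set $A_k=Y_k=Y_k^*=U\,I(k\ge j)$, where $U$ is Bernoulli$(1/2)$. The design condition and Assumptions \ref{asn:sutva} and \ref{asn:pos} hold. So does (\ref{eq:long}) for every $k\ne j$, because then $C_k=C_{k-1}$. Yet $\psi_t=0$ and $\mu_t=1/2$.

\subsection{Dynamic regimes}

Consider a regime $\overline g$ that assigns treatment $g_k(\overline W_k)$ at time $k$, and redefine
\[
Y_k^*=Y_k(\overline g),\qquad C_k=\{A_m=g_m(\overline W_m)\text{ for }m=0,\dots,k\}.
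\]
With these definitions, Assumptions \ref{asn:sutva}--\ref{asn:pt} become Assumptions 4--6 of \citet{Renson2023}, and $\psi_t$ becomes their functional $\psi_t^g$.

\begin{lemma}
(Dynamic regimes; \citealp{Renson2023}) If $\Pr(C_0)=1$ and Assumptions \ref{asn:sutva}--\ref{asn:pt} are satisfied with these definitions, then $\E\{Y_t(\overline g)\}=\psi_t^g$.
\end{lemma}

The proof in Appendix \ref{app:proof} applies word for word, since it uses the definition of the events $C_k$ only through the inclusions $C_k\subseteq C_{k-1}$.

\section{Discussion}\label{sec:disc}

This paper proves the parallel trends g-formula by recognizing it as a telescoping sum. The earlier direct proofs are also elementary, and they use the same ingredients: consistency, parallel trends, and iterated expectation. The saving is in structure. Those proofs return to baseline for every outcome time, and so make $t(t+1)/2$ conditioning steps, indexed by pairs of times. The present proof passes through time once and makes $t$.

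The layer removed is the proof that $\theta_k=\mu_k-\mu_{k-1}$ for each $k$, which occupies nearly all of the original argument. The example in Section \ref{sec:example} shows that this step is not concealed in the new proof. There, (\ref{eq:long}) holds at horizon $t=2$, because $Y_2^*-Y_0^*=0$ and $C_2=C_1$. The present proof therefore applies and gives $\psi_2=\mu_2$. However, Assumption \ref{asn:pt} fails, and $\theta_k\ne\mu_k-\mu_{k-1}$ for both $k=1$ and $k=2$.

For a single horizon, then, the argument establishes slightly more than Lemma \ref{lem:main}. Imposing parallel trends only at the horizon of interest has been considered before for other difference-in-differences estimators \citep[Online Appendix G]{Harmon2024}. If (\ref{eq:long}) is imposed at every horizon, subtracting consecutive horizons returns Assumption \ref{asn:pt}, and the gain is solely in the proof. In either case the functional $\psi_t$ is unchanged, so the estimators of \citet{Renson2023} and \citet{Illenberger2024} continue to apply.

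\begin{appendices}
\renewcommand*{\theequation}{\Alph{section}\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Lemma 1}\label{app:proof}

Positivity has the same role here as in any derivation of a g-formula, which is to dispose of null sets. By Assumption \ref{asn:pos}, we may choose a version of $p_m(\overline w_m)=\Pr(C_m\mid\overline w_m,C_{m-1})$ that is positive everywhere. Since $\Pr(C_0)=1$, the chain rule of probability gives $\Pr(\overline W_k\in B,\,C_k)=\int_B p_1\cdots p_k\,dG_k$ for measurable $B$. Hence $\Pr(C_k)>0$, and functions of $\overline W_k$ that agree almost surely on $C_k$ agree $G_k$-almost everywhere.

\begin{proof}
Fix $t$ and define $R_k$ by (\ref{eq:R}), so that $R_t=0$. For $k=t,\dots,1$,
\begin{align}
\theta_k+R_k
&=\int\E(Y_t^*-Y_{k-1}^*\mid\overline w_k,C_k)\,dG_k\label{eq:step1}\\
&=\int\E(Y_t^*-Y_{k-1}^*\mid\overline w_k,C_{k-1})\,dG_k\label{eq:step2}\\
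&=\int\E(Y_t^*-Y_{k-1}^*\mid\overline w_{k-1},C_{k-1})\,dG_{k-1}=R_{k-1}.\label{eq:step3}
\end{align}
Step (\ref{eq:step1}) holds because Assumption \ref{asn:sutva} gives $Y_k-Y_{k-1}=Y_k^*-Y_{k-1}^*$ on $C_k\subseteq C_{k-1}$. Step (\ref{eq:step2}) is (\ref{eq:long}). Step (\ref{eq:step3}) integrates out $w_k$ against $dF(w_k\mid\overline w_{k-1},C_{k-1})$, by iterated expectation. In particular, every $R_k$ is finite. Summing over $k$, and then using $\Pr(C_0)=1$ and Assumption \ref{asn:sutva}, we obtain
\[
\sum_{k=1}^t\theta_k=R_0-R_t=\E(Y_t^*-Y_0^*)=\mu_t-\E(Y_0).\qedhere
\]
\end{proof}

\end{appendices}

\end{document}
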